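# The Price of Convexity in Debiased Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard contrastive loss treats unlabeled points as negatives, although some of them share the anchor's class. The debiased loss of Chuang et al. removes this sampling bias in the large-sample limit, but it is not convex in the similarities. We determine how much of the bias a convex loss can remove. Our setting has $K$ equally likely latent classes and unit-norm embeddings at temperature $t$, and we measure the worst case over distributions and embeddings. Consider all single-anchor losses that are convex in each positive similarity, with any number of samples and any treatment of the negatives. Their least bias is $(\frac12+o(1))\log(1+e^{1/t}/K)$ as $K,1/t\to\infty$, and the uncorrected loss minus a constant already attains this. We also give a nearly tight trade-off between bias and negative curvature when $K\ge 1/t$. For even $K$, we show that a convex function of the whole batch similarity matrix needs $(e^{1/t}/K)^{1/8-o(1)}$ positives per example to have bounded bias. Finally, we construct two embeddings such that every single-anchor loss convex in the positives weakly prefers one with accuracy near chance. At low temperature and with enough negatives, the debiased loss prefers the other, which classifies perfectly.

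## 1 Introduction

Contrastive learning trains an embedding by comparing an anchor $x$ with a similar point $x^+$ and with unlabeled points $u_1,\dots,u_N$ [5, 14]. Writing $s$ for the similarity of two embedded points, the standard objective is

$$
\mathbb E\,\log\Big(1+\sum_{j=1}^N e^{s(x,u_j)-s(x,x^+)}\Big). \tag{1}
$$

Ideally, every $u_j$ would come from a class other than that of $x$. Chuang et al. [6] showed that this ideal objective can be approximated without labels. They estimate the same-class part of the sum from $M$ positives and subtract it, with error $\mathcal O(N^{-1/2}+M^{-1/2})$ at a fixed temperature.

The subtraction has a cost. The standard and ideal losses are both convex in the similarities, whereas the corrected loss contains the logarithm of a difference. It must be clipped, and it bends sharply downward just before the clip. On ImageNet-100, Chuang et al. reverted to the uncorrected loss whenever the clip was reached [6, Appendix B].

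One may hope to avoid this cost. The correction is modeled on positive-unlabeled learning, where a non-convex unbiased formulation [7] was soon followed by a convex one [8]. Several later contrastive methods also avoid the subtraction, and instead discard or reweight suspicious negatives [4, 11, 20].

We show that in the worst case the cost is unavoidable. Let $\kappa=e^{1/t}/K$. This is roughly the factor by which false negatives outweigh true negatives in (1) when the $K$ classes are mapped to orthogonal vectors. For equally likely classes and unit-norm embeddings, our contributions are:

- **The best convex loss.** Among single-anchor losses convex in each positive similarity, the least worst-case bias is $(\frac12+o(1))\log(1+\kappa)$ as $K,1/t\to\infty$. A constant shift of (1) attains it (Theorem 3).
- **The curvature needed.** With negative curvature $\rho\in[1,\kappa/e]$, the least bias is $\frac12\log(\kappa/\rho)$ up to an additive $\mathcal O(1+\log\log(\kappa/\rho)+1/(tK))$. The loss of [6] with a raised clip attains it (Theorem 5).
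- **Whole-batch losses.** For even $K$, a convex function of all similarities in a batch of any size needs $\kappa^{1/8-o(1)}$ positives per example to keep its bias bounded as $\kappa\to\infty$ (Theorem 6).
- **Classification.** On a class of two embeddings, every single-anchor loss convex in the positives has a minimizer with accuracy at most $1/(K-1)$. At low temperature and large $N$, the debiased loss with $M=1$ selects an embedding with accuracy $1$ (Theorem 7).

## 2 Related Work

**Correcting the Sampling Bias.** Robinson et al. [15] and Wang et al. [18] extend the subtraction of [6] to hard negatives and to another sampling scheme. Cai et al. [4] study removing the hardest negatives, Wu et al. [20] keep negatives within a band of ranks, and Liu et al. [11] weight negatives by rank. With fixed hyperparameters, these last three objectives are convex in the positive similarity, so our lower bounds apply to them. The consistency result of [11] assumes a particular model for the similarity scores, which we do not impose. We know of no earlier lower bound that covers all convex corrections.

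**The Effect of Class Collisions.** Arora et al. [1] introduced the latent class analysis. They and Ash et al. [2] give examples in which collisions mislead particular losses. Awasthi et al. [3] show that more negatives need not hurt when the embedding is unrestricted. Convexity in the inner products is used in [3, 16] to show that collapsing positives lowers the loss. We use it to compare two embeddings that have the same unlabeled distribution.

The closest upper bound is due to Luthra et al. [13]. For balanced classes and $t=1$, they confine the gap between the self-supervised and true-negative losses to an interval of length $\log(1+e^2/(K-1))$. At temperature $t$ their argument gives $e^{2/t}$ in place of $e^2$. In our population setting, Lemma 2 lowers this to $e^{1/t}$ at an additive cost of $2/(tK)$. Whiteley [19] studies the temperature dependence of the error caused by finitely many negatives. That error vanishes as $N\to\infty$, and ours does not.

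**Convexity under Weak Supervision.** Du Plessis et al. [8] obtain convex unbiased risks for binary classification from positive and unlabeled data. Theorem 3 rules out a single-anchor analogue for the ideal contrastive loss. Theorem 7 is in the spirit of Long and Servedio [12], who showed that random label noise defeats convex potential boosters.

## 3 Setup and Convexity in Contrastive Learning

We use the model of [1, 6]. Data are drawn from $p$, and a map $h$ assigns each point to one of $K\ge2$ classes of equal probability $\tau^+=1/K$. Put $\tau^-=1-\tau^+$. The distributions $p_x^+$ and $p_x^-$ are $p$ conditioned on the class of $x$ and on its complement. An embedding $f$ maps to the unit sphere of some finite dimension. Throughout,

$$
\beta=1/t,\qquad \kappa=\tau^+e^\beta,\qquad s(x,x')=\beta f(x)^\top f(x'),\qquad Z(x)=\mathbb E_{x^-\sim p_x^-}\,e^{s(x,x^-)} .
$$

The target in [6, Lemma 2 and Theorem 3] is $\widetilde L^Q(f)=\mathbb E\log(1+QZ(x)e^{-s(x,x^+)})$, with $Q=N$. To compare losses with different $N$, we use its normalized limit, the *ideal loss*

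$$
L(f)=\lim_{Q\to\infty}\big(\widetilde L^Q(f)-\log Q\big)=\mathbb E\big[\log Z(x)-s(x,x^+)\big]. \tag{2}
$$

Proposition 4 treats finite $Q$.

Given $x\sim p$, draw $v_0=x^+,v_1,\dots,v_M\sim p_x^+$ and $u_1,\dots,u_N\sim p$ independently. Set $a_i=s(x,v_i)$ and $b_j=s(x,u_j)$. A *single-anchor loss* is a bounded measurable function $\ell(a_0,\dots,a_M;b_1,\dots,b_N)$ on $[-\beta,\beta]^{M+1+N}$. It may depend on $K$ and $t$. We write $L_\ell(f)=\mathbb E\,\ell$ and define

$$
\operatorname{Bias}(\ell)=\sup\,|L_\ell(f)-L(f)|,\qquad
\operatorname{Reg}(\ell)=\sup\,\{L(f_0)-L(f_1):L_\ell(f_0)\le L_\ell(f_1)\}.
$$

The suprema range over all data distributions with $K$ equally likely classes and all embeddings of those data. The *regret* $\operatorname{Reg}$ measures how badly $\ell$ can rank two embeddings, and it is unchanged by shifting or positively rescaling $\ell$. Clearly $\operatorname{Reg}(\ell)\le2\operatorname{Bias}(\ell)$.

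For a clip level $z>0$, let

$$
\ell_z=\log\big(1+Ne^{-a_0}\max\{\hat g,z\}\big),\qquad
\hat g=\frac1{\tau^-}\Big(\frac1N\sum_{j=1}^Ne^{b_j}-\frac{\tau^+}M\sum_{i=1}^Me^{a_i}\Big). \tag{3}
$$

The debiased loss of [6] is the case $z=e^{-\beta}$. After subtracting $\log N$, its bias tends to zero as $N,M\to\infty$.

### 3.1 Convexity in the Positives

We say that $\ell$ has *negative curvature at most $\rho$* if there are $\rho_0,\dots,\rho_M\ge0$ with $\sum_i\rho_i\le\rho$ such that $\ell+\rho_ia_i^2/2$ is convex in $a_i$ for all values of the other arguments. If $\rho=0$, we call $\ell$ *positive-convex*.

This condition places no restriction on the use of the negatives. For example, $\log(1+e^{-a_0}H(b))$ and $H(b)-a_0$ are positive-convex for every bounded measurable $H\ge0$. These forms include (1), the decoupled loss [21], and every rule that weights or removes negatives according to their similarities to the anchor.

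Write $X\preceq Y$ (convex order) if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. For two embeddings $f_0,f_1$, write $s_0,s_1$ and $Z_0,Z_1$ for the corresponding quantities.

**Lemma 1.** *Suppose that for every anchor $x$:*

*(i) $s_0(x,u)$ and $s_1(x,u)$ have the same law when $u\sim p$;*

*(ii) $s_0(x,v)\preceq s_1(x,v)$ when $v\sim p_x^+$.*

*Then $L(f_0)-L(f_1)=\mathbb E\log(Z_0/Z_1)$, and every single-anchor loss with negative curvature at most $\rho$ satisfies*

$$
L_\ell(f_0)\le L_\ell(f_1)+\frac\rho2\,\mathbb E\big[s_1(x,x^+)^2-s_0(x,x^+)^2\big].
$$

The lemma exposes a conflict. Fix the law of the unlabeled similarities, and spread out the positive similarities without changing their mean. The anchor's class then accounts for more of $\mathbb E_ue^{s(x,u)}$, so the ideal loss falls. A positive-convex loss cannot fall.

## 4 The Best Convex Contrastive Loss

A simple example shows the size of this conflict. Let a data point consist of its class $c$, an independent uniform index $j\in[K]$, and an independent uniform sign $\sigma$. For orthonormal $e_1,\dots,e_K$, set

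$$
f_1(x)=\sigma e_c,\qquad f_0(x)=\sigma e_j. \tag{4}
$$

The first embedding determines the class, and the second is independent of it. Their ideal losses are $0$ and $\log(1+\tau^+(\cosh\beta-1))$. Yet by Lemma 1, every positive-convex loss weakly prefers $f_0$.

To match this gap from above, we must bound the bias of the standard loss. A single anchor can have $Z(x)$ as small as $e^{-\beta}$. The next lemma shows that on average $Z$ behaves as if it were at least $1$, up to an error that is small when there are many classes.

**Lemma 2.** *For every embedding and every $\lambda>0$,*

$$
\mathbb E\log\Big(1+\frac\lambda{Z(x)}\Big)\le\log(1+\lambda)+\frac{2\beta}K .
$$

Let $\mathcal B(\rho)$ be the infimum of $\operatorname{Bias}(\ell)$ over all $N$, all $M$, and all single-anchor losses with negative curvature at most $\rho$. Let $\mathcal R$ be the corresponding infimum of $\operatorname{Reg}(\ell)$ over positive-convex losses.

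**Theorem 3.** *For all $K\ge2$ and $\beta>0$,*

$$
\log\Big(1+\frac{\cosh\beta-1}K\Big)\le\mathcal R\le2\mathcal B(0)\le\log\Big(1+\frac{e^\beta}{K-1}\Big)+\frac{2\beta}K . \tag{5}
$$

*The last inequality is witnessed by the standard loss (1), shifted by a constant, as $N\to\infty$. Moreover, as $\min\{K,\beta\}\to\infty$, with no assumed relation between $K$ and $\beta$,*

$$
\mathcal R=(1+o(1))\log(1+\kappa),\qquad \mathcal B(0)=\big(\tfrac12+o(1)\big)\log(1+\kappa). \tag{6}
$$

In this limit, no number of positives and no treatment of the negatives lets a positive-convex loss improve on the shifted standard loss by even a constant factor. This holds also when $\kappa$ is bounded or tends to zero, where (4) is not sharp and a second construction is needed.

The bounds are already close at practical parameters. With $K=100$ and $t=0.07$, the ImageNet-100 values in [6], they give $4.49\le\mathcal B(0)\le4.99$.

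The obstruction does not come from the limit in (2).

**Proposition 4.** *For all $K\ge2$ and $\beta>0$, there are a distribution and embeddings $f_0,f_1$ such that $L_\ell(f_0)\le L_\ell(f_1)$ for every positive-convex single-anchor loss, while*

$$
\widetilde L^Q(f_0)-\widetilde L^Q(f_1)\ge\log\frac{\kappa}{\lceil\beta\rceil}-2\qquad\text{for every }Q\ge1 .
$$

Hence, when $\kappa>e^2\lceil\beta\rceil$, no sequence of positive-convex losses has a vanishing error bound like that of [6, Theorem 3].

## 5 Larger Classes of Losses

We now relax the restriction in two ways. We first allow a limited amount of non-convexity, and then let a convex loss see the whole batch.

### 5.1 Bounded Negative Curvature

**Theorem 5.** *For every $\rho>0$,*

$$
2\mathcal B(\rho)\le\log\Big(1+\frac\kappa{\tau^-\rho}\Big)+\frac{2\beta}K .
$$

*This bound is witnessed by constant shifts of (3), with $N,M\to\infty$ and $z$ decreasing to $\kappa/(\tau^-\rho)$. If $1\le\rho\le\kappa/e$, then*

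$$
\log\frac\kappa\rho-2\log\log\frac\kappa\rho-4\;\le\;2\mathcal B(\rho)\;\le\;\log\frac\kappa\rho+1+\frac{2\beta}K . \tag{7}
$$

Thus, when $K\ge\beta$ and $\kappa\to\infty$, negative curvature of order $\kappa$ is necessary and sufficient for bounded bias. In [6] the clip serves to keep the logarithm defined. Theorem 5 shows that varying its level also traces a nearly optimal curve between bias and non-convexity.

### 5.2 Convex Losses on the Whole Batch

In SimCLR [5], each negative comes with a positive of its own, and a loss could use this information. Let a *batch* consist of any fixed number of independent groups, each of size at most $m$. A group is a set of independent draws from one uniformly chosen class.

Let $G$ be the matrix of all similarities in the batch. A *convex batch loss* is a bounded measurable convex function $\Phi$ on the positive semidefinite matrices with diagonal $\beta$. It may depend on the grouping. Examples include the in-batch form of (1) and the spectral loss [9]. We put $\operatorname{Bias}(\Phi)=\sup|\mathbb E\Phi(G)-L(f)|$, with the same supremum as before.

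**Theorem 6.** *Let $K$ be even, $\kappa\ge e$ and $m\ge2$. For any number of groups of size at most $m$, every convex batch loss satisfies*

$$
2\operatorname{Bias}(\Phi)\ge\tfrac14\log\kappa-2\log m-\log\log\kappa-3 .
$$

For fixed even $K$ and fixed $m$, the bias therefore grows at least linearly in $1/t$, however large the batch is. This is so even for $m\ge2K-1$, when the grouped samples identify the class distributions [17].

The proof writes the similarity matrix of a poor embedding as a conditional expectation of the similarity matrix of a good one. With fixed class labels this could not work, because the ideal loss is itself convex. Our coupling also reassigns the labels of the groups.

### 5.3 Discussion

**Scope.** The results concern expected loss values in the worst case, and say nothing about which embeddings a particular network and optimizer will reach. As in the theory of [6], positives are true draws from the anchor's class. The examples for Theorems 3 and 7 have dimension at most $3K$. The other lower bounds use higher dimensions.

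**Sharpness.** The two sides of (7) differ by $\mathcal O(1+\log\log(\kappa/\rho)+\beta/K)$. We do not claim that the exponent $1/8$ implied by Theorem 6 is optimal. We also leave open whether convex batch losses can debias when the groups are exponentially large in $1/t$.

## 6 Implications for Classification Tasks

A large error in the ideal loss could in principle be harmless downstream. We show that it can instead cost almost all of the accuracy. As in [1, 6], the *mean classifier* predicts the class $c$ that maximizes $f(x)^\top\mu_c$, where $\mu_c$ is the mean embedding of class $c$.

**Theorem 7.** *Let $K$ and $r$ be integers with $2\le r\le K-1$. There are a distribution and embeddings $f_0,f_1$ into $\mathbb R^{3K}$, not depending on $t$, with the following properties.*

*(a) The mean classifier on $f_1$ has accuracy $1$, with margin $\gamma=\frac{(K-r)^2}{4r(K-1)^2}$. Every classifier on $f_0$ has accuracy at most $1/r$.*

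*(b) For all $t,N,M$, every positive-convex single-anchor loss has $L_\ell(f_0)\le L_\ell(f_1)$.*

*(c) The ideal loss satisfies $L(f_0)-L(f_1)\ge\beta/2-\log(2K)$.*

*(d) If $t$ is small enough in terms of $K$ and $r$, then for all sufficiently large $N$ the debiased loss of [6] with $M=1$ is strictly smaller at $f_1$ than at $f_0$. This also holds when $v_1=x^+$, as in their implementation.*

Taking $r=K-1$ makes $f_0$ almost as poor as guessing. Taking $r$ fixed and $K$ large gives $f_1$ a margin close to $1/(4r)$, so the separation does not rely on a vanishing margin. On the class $\{f_0,f_1\}$, subtracting one positive achieves what no reweighting of the negatives by their similarities to the anchor can achieve.

## 7 Conclusion

For balanced latent classes, we have measured what convexity costs in correcting the sampling bias. With many classes and low temperature, the best positive-convex single-anchor loss is asymptotically no better in the worst case than the shifted standard loss. When $K\ge1/t$, the debiased loss with a suitable clip uses nearly the least negative curvature that its accuracy permits. Two questions remain: the exact group size needed by convex batch losses, and the price of convexity in a fixed low dimension.

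## Broader Impact

This work is theoretical and uses no data. Its examples are deliberately adverse. They identify guarantees that a family of methods cannot have, and are not evidence that those methods fail on any given application.

## References

[1] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

[2] J. T. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. arXiv:2106.09943, 2021.

[3] P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.

[4] T. T. Cai, J. Frankle, D. J. Schwab, A. S. Morcos. Are all negatives created equal in contrastive instance discrimination? arXiv:2010.06682, 2020.

[5] T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

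[6] C.-Y. Chuang, J. Robinson, L. Yen-Chen, A. Torralba, S. Jegelka. Debiased contrastive learning. *NeurIPS*, 2020.

[7] M. C. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.

[8] M. C. du Plessis, G. Niu, M. Sugiyama. Convex formulation for learning from positive and unlabeled data. *ICML*, 2015.

[9] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[10] S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

[11] B. Liu, B. Wang, T. Li. Bayesian self-supervised contrastive learning. arXiv:2301.11673, 2023.

[12] P. M. Long, R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[13] A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411, 2025.

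[14] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

[15] J. Robinson, C.-Y. Chuang, S. Sra, S. Jegelka. Contrastive learning with hard negative samples. *ICLR*, 2021.

[16] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. arXiv:2202.14037, 2022.

[17] R. A. Vandermeulen, C. D. Scott. On the identifiability of mixture models from grouped samples. arXiv:1502.06644, 2015.

[18] L. Wang et al. Contrastive learning with negative sampling correction. arXiv:2401.08690, 2024.

[19] N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

[20] M. Wu, M. Mosse, C. Zhuang, D. Yamins, N. Goodman. Conditional negative sampling for contrastive learning of visual representations. *ICLR*, 2021.

[21] C.-H. Yeh et al. Decoupled contrastive learning. *ECCV*, 2022.

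## A Proofs of Theoretical Results

In every construction, a data point is a tuple from a finite set, and its first entry is its class $c$. Given $c$, the other entries are independent. The entry $\sigma$ is a uniform sign. Vectors $e$ and $w$ with distinct names or subscripts are orthonormal. We write

$$
A(x)=\mathbb E_{u\sim p}e^{s(x,u)}=\tau^-Z(x)+\tau^+\mathbb E_{v\sim p_x^+}e^{s(x,v)} .
$$

### A.1 Proof of Lemma 1

Convex order implies equal means. The alignment terms in (2) therefore cancel, which gives the first claim.

For the second, let $\bar\ell=\ell+\frac12\sum_i\rho_ia_i^2$, which is convex in each $a_i$. Given $x$, all its arguments are independent. By (i), replacing each $b_j$ under $f_0$ by its counterpart under $f_1$ leaves $\mathbb E\bar\ell$ unchanged. By (ii), replacing $a_0,\dots,a_M$ one at a time cannot decrease it. Averaging over $x$ gives

$$
L_\ell(f_0)-L_\ell(f_1)\le\tfrac12\Big(\sum_i\rho_i\Big)\mathbb E\big[s_1(x,x^+)^2-s_0(x,x^+)^2\big].
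$$

The last expectation is nonnegative by (ii), and $\sum_i\rho_i\le\rho$. ∎

To verify (ii), we will use a case of the classical cut criterion [10].

**Lemma A.1.** *Let $X,Y$ be finitely supported with equal means, and let $I$ be a bounded open interval. If $\mathbb P(Y\in I)=0$ and $\mathbb P(X=y)\le\mathbb P(Y=y)$ for all $y\notin I$, then $X\preceq Y$. The conclusion also holds if $X,Y$ have equal means, $Y$ is supported on the endpoints of $I$, and $X$ is supported on the closure of $I$.*

*Proof.* Given a convex $\phi$, subtract the affine function that agrees with it at the endpoints of $I$. The result $\psi$ is nonpositive on $I$, zero at the endpoints, and nonnegative elsewhere. Under either set of assumptions $\mathbb E\psi(X)\le\mathbb E\psi(Y)$. The affine parts have equal expectations. ∎

### A.2 Proof of Lemma 2

We combine the Gibbs variational inequality with positive semidefiniteness. Let $q(x)=\lambda/(\lambda+Z(x))\in(0,1)$ and $\bar q=\mathbb Eq$. Let $x,y\sim p$ be independent. Define $s'(x,y)=s(x,y)$ if $h(x)\ne h(y)$, and $s'(x,y)=-\beta$ otherwise. Since $Z(x)\ge e^{-\beta}$,

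$$
\mathbb E_ye^{s'(x,y)}=\tau^-Z(x)+\tau^+e^{-\beta}\le Z(x).
$$

Jensen's inequality under the probability density $q(y)/\bar q$ now gives

$$
\log Z(x)\ge\mathbb E_y\Big[\frac{q(y)}{\bar q}\Big(s'(x,y)-\log\frac{q(y)}{\bar q}\Big)\Big].
$$

Since $s'\ge s-2\beta\,\mathbf 1[h(x)=h(y)]$ and $q\le1$, we also have

$$
\mathbb E[q(x)q(y)s'(x,y)]\ge\beta\,\|\mathbb E[q(x)f(x)]\|^2-2\beta\tau^+\bar q\ge-2\beta\tau^+\bar q .
$$

Multiplying the bound on $\log Z(x)$ by $q(x)$ and averaging therefore yields

$$
\mathbb E[q\log Z]+\mathbb E[q\log q]\ge\bar q\log\bar q-2\beta\tau^+. \tag{8}
$$

Because $q/(1-q)=\lambda/Z$, the following identity holds pointwise:

$$
\log(1+\lambda/Z)=-(1-q)\log(1-q)+q\log\lambda-q\log Z-q\log q .
$$

Take expectations, and apply (8) and the concavity of $y\mapsto-y\log y$:

$$
\mathbb E\log(1+\lambda/Z)\le(1-\bar q)\log\frac1{1-\bar q}+\bar q\log\frac\lambda{\bar q}+2\beta\tau^+\le\log(1+\lambda)+2\beta\tau^+ .
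$$

The last step is concavity of the logarithm. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Let $\ell$ be the integrand of (1), and let $\hat A=\frac1N\sum_je^{b_j}$. Then $\ell-\log N=\log(e^{a_0}/N+\hat A)-a_0$. Both $A$ and $\hat A$ are at least $e^{-\beta}$, and $\mathbb E|\hat A-A|\le e^\beta/\sqrt N$. Hence, for all distributions and embeddings,

$$
\big|L_\ell(f)-\log N-L(f)-\mathbb E\log(A/Z)\big|\le e^{2\beta}\big(N^{-1}+N^{-1/2}\big).
$$

Moreover,

$$
\tau^-\le\frac{A(x)}{Z(x)}\le\tau^-\Big(1+\frac{e^\beta}{(K-1)Z(x)}\Big).
$$

By Lemma 2, $\mathbb E\log(A/Z)$ lies in $[\log\tau^-,\log\tau^-+\Delta]$, where $\Delta$ is the right side of (5). So the positive-convex loss $\ell-\log(N\tau^-)-\Delta/2$ has bias at most $\Delta/2+o(1)$ as $N\to\infty$.

**Lower bound in (5).** Consider (4). Under either embedding and for every anchor, an unlabeled similarity equals $\pm\beta$ with probability $\tau^+/2$ each, and is $0$ otherwise. Under $f_0$, positives and true negatives also have this law. Under $f_1$, a positive similarity is uniform on $\{\pm\beta\}$ and a true-negative similarity is $0$.

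Condition (i) of Lemma 1 thus holds, and (ii) follows from Lemma A.1. Since $Z_1=1$ and $Z_0=1+\tau^+(\cosh\beta-1)$, the bound follows.

**A sharper example.** Fix $\delta\in(0,1)$ and an integer $r$ with $2\le r\le K$. Put $\eta=\delta/(1+\delta)$ and $\varepsilon=e^{-\beta\delta^2}$. Partition the classes into blocks of sizes between $r$ and $2r$.

A point is $(c,j,\xi)$. The index $j$ is uniform in the block of $c$. The type $\xi$ is *rare* with probability $\eta$ and *common* otherwise. For an index $j$ in block $S$, define

$$
F(j,\text{common})=\sqrt{1-\delta^2}\,w_S+\delta e_j,\qquad F(j,\text{rare})=-e_j .
$$

Set $f_1=F(c,\xi)$ and $f_0=F(j,\xi)$. Vectors from different blocks are orthogonal. Within a block, the inner products are:

| Types | Same index | Different indices |
|---|---|---|
| common, common | $1$ | $1-\delta^2$ |
| common, rare | $-\delta$ | $0$ |
| rare, rare | $1$ | $0$ |

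Under both embeddings the index of an unlabeled point is uniform on $[K]$, so (i) holds.

For (ii), average over the type of the second point. For a common anchor, the two columns have means $(1-\eta)-\eta\delta$ and $(1-\eta)(1-\delta^2)$, and both equal $1-\delta$. For a rare anchor, they have means $\eta-(1-\eta)\delta=0$ and $0$. The first column is supported on $\{-\delta,1\}$ and the second lies in $[-\delta,1]$. By Lemma A.1, the second precedes the first in convex order. A positive follows the first column under $f_1$ and a mixture of the two columns under $f_0$. This proves (ii).

Fix an anchor in a block of size $n$. Let $P$ and $D$ be the values of $\mathbb Ee^s$ under the first and second column, so that $P\ge D$. Then

$$
Z_1=\frac{(n-1)D+K-n}{K-1},\qquad Z_0-Z_1=\Big(1-\frac1n\Big)\frac{P-D}{K-1}\ge0 .
$$

For a common anchor, $P\ge(1-\eta)e^\beta$ and $D\le\varepsilon e^\beta$. Using $(n-1)/(K-1)\le n/K$, we get $Z_1\le1+2r\varepsilon\kappa$. Assume $\eta+\varepsilon<1$, and put

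$$
\theta=\frac{(1-1/r)(1-\eta-\varepsilon)}{1+2r\varepsilon\kappa}\in(0,1).
$$

Then $Z_0/Z_1\ge1+\theta\kappa$ for common anchors, and $Z_0/Z_1\ge1$ for rare ones. Lemma 1 and concavity give

$$
\mathcal R\ge(1-\eta)\log(1+\theta\kappa)\ge(1-\eta)\,\theta\log(1+\kappa). \tag{9}
$$

**Proof of (6).** Let $\min\{K,\beta\}\to\infty$. For the lower bound there are two cases.

- If $\kappa\le e^{\sqrt\beta/2}$, take $\delta=\beta^{-1/4}$ and $r=\min\{K,\lceil\beta\rceil\}$. Then $\eta$, $\varepsilon$ and $1/r$ tend to zero, and $r\varepsilon\kappa\le\lceil\beta\rceil e^{-\sqrt\beta/2}\to0$. So (9) gives $\mathcal R\ge(1-o(1))\log(1+\kappa)$.
- If $\kappa>e^{\sqrt\beta/2}$, use $1+\tau^+(\cosh\beta-1)\ge(1+\kappa)/2$. Then (5) gives $\mathcal R\ge\log(1+\kappa)-\log2=(1-o(1))\log(1+\kappa)$.

For the upper bound, $\Delta\le\log(1+\kappa)/\tau^-+2\beta/K$. If $\kappa\le1$, then $\log(1+\kappa)\ge\kappa/2$, so the ratio of $2\beta/K$ to $\log(1+\kappa)$ is at most $4\beta e^{-\beta}$. If $\kappa>1$, then $\beta=\log\kappa+\log K$ shows that this ratio is at most $2(1+\log_2K)/K$. Both bounds tend to zero. ∎

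### A.4 Proof of Proposition 4

Let $J=\lceil\beta\rceil$. A point is $(c,j,k,\sigma)$, with $j$ uniform on $[K]$ and $k$ uniform on $[J]$. Put $f_1=\sigma e_{c,k}$ and $f_0=\sigma e_{j,k}$.

Condition (i) holds by symmetry. Under $f_1$, a positive similarity equals $\pm\beta$ with probability $1/(2J)$ each, and is $0$ otherwise. Under $f_0$, its law is a mixture of this law and the point mass at its mean $0$. So (ii) follows from Jensen's inequality, and Lemma 1 gives $L_\ell(f_0)\le L_\ell(f_1)$.

Since positive similarities have mean zero, $\widetilde L^Q(f_i)-\log Q=\mathbb E\log(Z_i+e^{s_i(x,x^+)}/Q)$. For $f_0$, this is at least $\log Z_0\ge\log(\kappa/(2J))$. For $f_1$ we have $Z_1=1$, so it is at most $\log2+\beta/(2J)\le\log2+\frac12$. The difference is at least $\log(\kappa/J)-\log4-\frac12\ge\log(\kappa/J)-2$. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Fix $z>\kappa/(\tau^-\rho)$, and put $\rho'=\kappa/(\tau^-z)<\rho$. The loss $\ell_z$ is convex in $a_0$. For $i\ge1$, on the region $\hat g>z$,

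$$
\frac{\partial^2\ell_z}{\partial a_i^2}=-y-y^2,\qquad y=\frac{\tau^+e^{a_i}}{\tau^-M\,(e^{a_0}/N+\hat g)}\le\frac{\rho'}M .
$$

As $a_i$ increases past the clip, the derivative jumps upward from $-y$ to $0$ and then stays there. Hence $\ell_z$ has negative curvature at most $\rho'+\rho'^2/M$, which is below $\rho$ for large $M$.

Next, $\mathbb E[\hat g\mid x]=Z(x)$ and $\mathbb E|\hat g-Z|\le(e^\beta/\tau^-)(N^{-1/2}+\tau^+M^{-1/2})$. Also,

$$
\big|\ell_z-\log N+a_0-\log\max\{Z,z\}\big|\le\frac{e^\beta/N+|\hat g-Z|}z .
$$

Thus $L_{\ell_z}(f)-\log N-L(f)$ converges to $\mathbb E\log\max\{1,z/Z\}$ as $N,M\to\infty$, uniformly over distributions and embeddings. By Lemma 2, this limit lies in $[0,\log(1+z)+2\beta/K]$. Subtracting the midpoint of this interval and letting $z$ decrease to $\kappa/(\tau^-\rho)$ proves the first claim.

If $\kappa/\rho\ge e$, then $1+\kappa/(\tau^-\rho)\le(e^{-1}+2)\kappa/\rho\le e\kappa/\rho$. This gives the upper bound in (7).

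**Lower bound.** We now make the extra spread of the positives rare and short, so that a loss with little curvature cannot reward it. Put $d=\log(\kappa/\rho)\in[1,\beta]$ and $J=\lceil\rho d^2\rceil\le2\rho d^2$.

Partition the classes into blocks of size $2$ or $3$. A point is $(c,j,k,\sigma)$, with $j$ uniform in the block $S$ of $c$ and $k$ uniform on $[J]$. Define

$$
F(j,k,\sigma)=\sqrt{1-d/\beta}\;w_{S,k}+\sigma\sqrt{d/\beta}\;e_{j,k},\qquad f_1=F(c,k,\sigma),\quad f_0=F(j,k,\sigma).
$$

Two such vectors have similarity $0$ unless their block and their $k$ agree. In that case the similarity is $\beta-d+d\sigma\sigma'$ for equal indices, and $\beta-d$ for different indices.

Condition (i) holds by symmetry. Given $k=k'$, a positive similarity under $f_1$ is uniform on $\beta-d\pm d$. Under $f_0$ its law is a mixture of this law and the point mass at its mean. So (ii) holds, and the second moments differ by at most $d^2/J$. By Lemma 1, every loss with negative curvature at most $\rho$ has

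$$
L_\ell(f_0)-L_\ell(f_1)\le\frac{\rho d^2}{2J}\le\frac12 .
$$

For an anchor in a block of size $n\in\{2,3\}$,

$$
Z_1\le1+\frac{n-1}{K-1}\cdot\frac{e^{\beta-d}}J\le1+\frac{3\rho}J\le4,\qquad
Z_0\ge\frac{n-1}{K-1}\cdot\frac{e^\beta}{2nJ}\ge\frac\kappa{4J}\ge\frac{e^d}{8d^2}.
$$

Therefore $2\operatorname{Bias}(\ell)\ge L(f_0)-L(f_1)-\frac12\ge d-2\log d-\log32-\frac12\ge d-2\log d-4$. ∎

### A.6 Proof of Theorem 6

We may assume that every group has exactly $m$ points, since a convex function of a principal submatrix is a convex function of the whole matrix.

Put $d=\log\kappa\in[1,\beta]$ and $R=\lceil m^2d\rceil\le\frac54m^2d$. Let $\pi$ be the probability that $m$ independent uniform elements of $[R]$ are not all distinct. Then $\pi<m^2/(2R)\le1/(2d)$. Define

$$
\omega=\frac{1/2-\pi}{1-\pi},\qquad\text{so that}\qquad \pi+(1-\pi)\omega=\tfrac12,\qquad\omega^2\ge\tfrac14-\pi .
$$

**The embeddings.** Partition the classes into pairs, and call one class in each pair its *leader*. A point is $(c,\sigma,k,l)$, with $k$ uniform on $[R]$ and $l$ uniform on $[D]$. We will let $D\to\infty$. With $S$ the pair containing $c$, set

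$$
\begin{aligned}
f_1&=\sqrt{1-d/\beta}\;w_S+\sqrt{d/\beta}\;\sigma e_c,\\
f_0&=\sqrt{1-d/\beta}\;w_S+\sqrt{d/\beta}\,\big(\omega\sigma e_{S,k}+\sqrt{1-\omega^2}\,e'_l\big).
\end{aligned}
$$

With probability tending to one as $D\to\infty$, all values of $l$ in the batch are distinct. The similarity matrix of $f_0$ is then the matrix $G^0$ with diagonal $\beta$ and

$$
G^0_{ii'}=\mathbf 1[S_i=S_{i'}]\big(\beta-d+d\,\omega^2\sigma_i\sigma_{i'}\mathbf 1[k_i=k_{i'}]\big),\qquad i\ne i'.
$$

Since $\Phi$ is bounded, the expected loss of $f_0$ tends to $\mathbb E\Phi(G^0)$.

**The coupling.** Let $\mathcal D=(S_i,k_i,\sigma_i)_i$, which determines $G^0$. From $\mathcal D$ we generate new classes $\tilde c_i\in S_i$ and new signs $\tilde\sigma_i$.

First draw independent uniform signs $\epsilon_{S,k}$, shared by the whole batch. Call a group *crowded* if two of its points have the same $k$. Treat each group as follows, using independent additional randomness.

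- If the group is crowded, assign it to the leader. Put $\tilde\sigma_i=\chi_i\sigma_i\epsilon_{S,k_i}$, where the $\chi_i$ are independent signs with mean $\omega$.
- If it is not crowded, then with probability $\omega$ assign it to the leader, and put $\chi_i=1$ and $\tilde\sigma_i=\sigma_i\epsilon_{S,k_i}$. Otherwise assign it to the other class, put $\chi_i=0$, and let the $\tilde\sigma_i$ be fresh uniform signs.

Each group goes to the leader of its pair with probability $\pi+(1-\pi)\omega=\frac12$, independently of the other groups. The assignments, the $\chi_i$ and the $\epsilon_{S,k}$ do not depend on the $\sigma_i$. Given the new classes, the $\tilde\sigma_i$ are therefore independent uniform signs. Hence the matrix $G^1$ with diagonal $\beta$ and

$$
G^1_{ii'}=\mathbf 1[S_i=S_{i'}](\beta-d)+d\,\tilde\sigma_i\tilde\sigma_{i'}\mathbf 1[\tilde c_i=\tilde c_{i'}],\qquad i\ne i',
$$

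has exactly the law of the similarity matrix of a batch under $f_1$.

We claim that $\mathbb E[G^1\mid\mathcal D]=G^0$. Only entries with $i\ne i'$ and $S_i=S_{i'}=S$ need checking. Fresh signs contribute zero, so

$$
\mathbb E\big[\tilde\sigma_i\tilde\sigma_{i'}\mathbf 1[\tilde c_i=\tilde c_{i'}]\mid\mathcal D\big]
=\sigma_i\sigma_{i'}\,\mathbb E[\chi_i\chi_{i'}\mid\mathcal D]\;\mathbb E[\epsilon_{S,k_i}\epsilon_{S,k_{i'}}\mid\mathcal D].
$$

The last factor is $\mathbf 1[k_i=k_{i'}]$. If $k_i=k_{i'}$, the two points lie in different groups or in the same crowded group. In either case $\chi_i$ and $\chi_{i'}$ are conditionally independent, each with mean $\omega$. This proves the claim, and Jensen's inequality gives

$$
\mathbb E\Phi(G^0)\le\mathbb E\Phi(G^1). \tag{10}
$$

**The ideal losses.** The mean positive similarity is $\beta-d$ under $f_1$, and at most $\beta-d+d/D$ under $f_0$. Since $e^{\beta-d}=K$,

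$$
Z_1=\frac{K+(K-2)}{K-1}=2,\qquad Z_0\ge\frac1{K-1}\cdot\frac1{2R}\,e^{\beta-d+d\omega^2}\ge\frac{e^{d/4-1/2}}{2R}.
$$

The bound on $Z_0$ keeps only true negatives with the same $S$, $k$ and $\sigma$ as the anchor. Letting $D\to\infty$ and using (10), we obtain

$$
2\operatorname{Bias}(\Phi)\ge\frac d4-\frac12-\log(4R)\ge\frac d4-2\log m-\log d-\log5-\frac12 .
$$

Since $\log5+\frac12<3$, the theorem follows. ∎

### A.7 Proof of Theorem 7

A point is $(c,\sigma,j,T,U)$. The index $j$ is uniform on $[K]$, the set $T$ is a uniform $r$-subset of $[K]$, and $U$ is a uniform $r$-subset containing $c$. Note that $0<\gamma\le1/8$, and put $\theta=3/4-\gamma$. With $e_j$ the standard basis of $\mathbb R^K$, define the unit vectors

$$
F(\sigma,j,T)=\Big(\sigma\sqrt\theta\,e_j,\ \sqrt\gamma\,e_j,\ \frac{\mathbf 1_T}{2\sqrt r}\Big)\in\mathbb R^{3K},\qquad f_1=F(\sigma,c,T),\quad f_0=F(\sigma,j,U).
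$$

Their inner products are

$$
F(\sigma,j,T)^\top F(\sigma',j',T')=(\theta\sigma\sigma'+\gamma)\mathbf 1[j=j']+\frac{|T\cap T'|}{4r}. \tag{11}
$$

**(a)** By (11), $f_1(x)^\top\mu_{c'}=\gamma\mathbf 1[c=c']+r/(4K)$. Given $f_0(x)$, the class is uniform on $U$, which has $r$ elements.

**(b)** Under $p$, the triples $(\sigma,c,T)$ and $(\sigma,j,U)$ are both uniform. The law of (11) against a uniform triple does not depend on the anchor. So condition (i) holds.

Fix an anchor, and let $X$ and $Y$ be its inner product with a positive under $f_0$ and $f_1$ respectively. Then

$$
\mathbb EY=\gamma+\frac r{4K},\qquad\mathbb EX=\frac\gamma K+\frac1{4r}\Big(1+\frac{(r-1)^2}{K-1}\Big).
$$

These means are equal, because

$$
\frac1{4r}\Big(1+\frac{(r-1)^2}{K-1}\Big)-\frac r{4K}=\frac{(K-r)^2}{4rK(K-1)}=\gamma\Big(1-\frac1K\Big).
$$

Let $I=(2\gamma-\frac12,\frac34)$. If the indices in (11) agree, its value lies outside $I$. If they differ, its value lies in $[0,\frac14]\subset I$. Under $f_1$ the indices of a positive pair always agree, so $\mathbb P(Y\in I)=0$.

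Under $f_0$ the indices agree with probability $1/K$, independently of the signs and sets. The positive's set $U$ is a uniform $r$-subset conditioned on an event of probability $r/K$. Hence, for every $y\notin I$,

$$
\mathbb P(X=y)\le\frac1K\cdot\frac Kr\,\mathbb P(Y=y)\le\mathbb P(Y=y).
$$

Lemma A.1 gives (ii), and Lemma 1 gives (b).

**(c)** Under $f_1$, a true negative has a different index, so $Z_1\le e^{\beta/4}$. Under $f_0$, it has the anchor's index and sign with probability $1/(2K)$, so $Z_0\ge e^{3\beta/4}/(2K)$. Now apply the first claim of Lemma 1.

**(d)** Take $M=1$ and $z=e^{-\beta}$ in (3), and let $N\to\infty$. By bounded convergence, the expected loss minus $\log N$ tends to

$$
\mathbb E\log g-\mathbb Es(x,x^+),\qquad g=\max\Big\{\frac{A(x)-\tau^+e^{s(x,v_1)}}{\tau^-},\,e^{-\beta}\Big\}.
$$

This limit is the same whether $v_1$ is an independent positive or equals $x^+$. Its second term agrees for $f_0$ and $f_1$, by the proof of (b).

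Both embeddings are uniformly distributed on the same $n=2K\binom Kr$ unit vectors. Thus $e^{-\beta}A(x)\to1/n<\tau^+$ as $\beta\to\infty$. For large $\beta$, it follows that $\log g=-\beta$ when $f(v_1)=f(x)$, and $\log g=\beta+\mathcal O(1)$ otherwise, with constants depending only on $K$ and $r$. The event $f(v_1)=f(x)$ has probability

$$
\pi_1=\frac1{2\binom Kr}\quad\text{under }f_1,\qquad\pi_0=\frac1{2K\binom{K-1}{r-1}}=\frac{\pi_1}r\quad\text{under }f_0 .
$$

The limiting loss of $f_0$ therefore exceeds that of $f_1$ by $2\beta\pi_1(1-1/r)+\mathcal O(1)$, which is positive for large $\beta$. For each such $\beta$, the strict inequality holds for all sufficiently large $N$. ∎
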